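# Survey schemes for stochastic gradient descent with exponentially small asymptotic variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the gradient in an $M$-estimation procedure is replaced by a Horvitz–Thompson estimator based on a survey sample of size $n$. The best Poisson scheme yields an asymptotic variance of order $1/n$, and the known guarantees for balanced and determinantal schemes are also polynomial in $n$. We prove that the optimal worst-case decay is exponential. For every dataset and every parameter dimension $q$, samples of size $q\log(1/\delta)$, up to logarithmic factors, suffice to obtain a central limit theorem whose covariance is at most $\delta^2$ times that of single-observation stochastic gradient descent. Neither the minimizer nor the Hessian needs to be known. A lower bound over all designs shows that the exponent is optimal up to logarithmic factors, and up to a constant factor for each fixed $q\ge2$.

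## 1. Introduction

When a dataset is too large for the full gradient to be computed at every iteration, one works with random subsamples, and survey theory offers many ways of drawing them. Clémençon, Bertail, Chautru and Papa [6] introduced Horvitz–Thompson gradient descent (HTGD), in which each sampled gradient is divided by its inclusion probability [15]. They proved a central limit theorem for the iterates and minimized the trace of the limit covariance over Poisson schemes of expected size $n$. Their optimum improves the constant of uniform sampling, but remains of order $1/n$.

Dependent sampling does better. For smooth losses on $d$-dimensional data, determinantal minibatches give variance $O(n^{-1-1/d})$ [3], recently improved to $O(n^{-1-2/d})$ [22]. When the vectors to be summed are available, the cube method [8] and the Gram–Schmidt walk [13] reach order $n^{-2}$ in fixed dimension. The search for the most balanced design with prescribed inclusion probabilities is pursued in [14], but with prescribed probabilities the order $n^{-2}$ cannot be beaten in general (Example 1). Exponentially small imbalance is known when *random* vectors are split into two groups [18, 17, 23]. Those results need distributional assumptions and concern samples of about half the population.

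The purpose of this article is to optimize over all designs of size at most $n$, inclusion probabilities included. We show that the asymptotic variance of HTGD can be made exponentially small in $n$, for every dataset and uniformly in its size $N$. For $q\ge2$ and $n\ge Cq^2\log(2q)$, the best normalized variance that can be guaranteed lies between
$$
\exp(-Cn/q)\qquad\text{and}\qquad \exp\Big(-\frac{cn}{q\min\{q,\ \log(2q)\log n\}}\Big).
$$
The upper bound is attained by an adaptive procedure that keeps the HTGD update unchanged. Our results count gradient evaluations. We do not give an efficient way of computing the designs.

The main idea is to perturb the inclusion probabilities at random, which destroys any arithmetic structure in the weighted gradients. We then condition a Poisson scheme on near-perfect balance, as in rejective sampling [12, 11], and restore the exact inclusion probabilities by convexity. Several ingredients are borrowed. The normalization is a variant of those of Lewis [20] and Forster [10]. Existence proofs through local limit theorems appear in [19], and sunflowers were applied to equal subset sums in [9].

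Section 2 sets out the framework and Section 3 describes the algorithm. The results are stated in Section 4, and their proofs are given in the Appendix.

## 2. Theoretical background

We write $\|\cdot\|$ for the Euclidean norm and $\preceq$ for the order on symmetric matrices. The letters $c,C$ denote positive absolute constants that may change from line to line. All statements are conditional on the data $Z_1,\dots,Z_N$.

### 2.1 Iterative $M$-estimation

Given a loss $\psi$, set $\widehat L_N(\theta)=N^{-1}\sum_i\psi(Z_i,\theta)$ and $g_i(\theta)=\nabla_\theta\psi(Z_i,\theta)$ for $\theta\in\mathbb R^q$. Let $\theta^*$ be a stationary point of $\widehat L_N$.

**Assumption 1.** Each $\psi(Z_i,\cdot)$ is $\mathcal C^1$ on $\mathbb R^q$ and $\mathcal C^2$ near $\theta^*$. The matrix $H=\nabla^2\widehat L_N(\theta^*)$ has smallest eigenvalue $l>0$.

**Assumption 2.** The learning rate is $\gamma_t=\gamma_0t^{-\alpha}$, with $\gamma_0>0$ and $\alpha\in(1/2,1]$. If $\alpha<1$, set $\eta=0$. If $\alpha=1$, set $\eta=1/(2\gamma_0)$ and suppose that $\eta<l$.

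### 2.2 Survey sampling and the Horvitz–Thompson estimator

A *design* $R$ is the law of a vector $\epsilon\in\{0,1\}^N$ whose inclusion probabilities $\pi_i=\mathbb E\epsilon_i$ are all positive. It has *size at most $n$* if $\sum_i\epsilon_i\le n$ almost surely. For a family $g=(g_1,\dots,g_N)$ in $\mathbb R^q$, the error of the Horvitz–Thompson estimator of the total is
$$
e_R(g)=\sum_{i=1}^N\Big(\frac{\epsilon_i}{\pi_i}-1\Big)g_i .
$$

**Definition.** The design $R$ is *$\delta$-balanced* for $g$ if, almost surely,
$$
|\langle u,e_R(g)\rangle|\le\delta\sum_{i}|\langle u,g_i\rangle|\qquad\text{for all }u\in\mathbb R^q. \tag{1}
$$
A *$\delta$-catalogue* is a finite list of designs that contains a $\delta$-balanced design for every $g\in(\mathbb R^q)^N$.

Property (1) is invariant under invertible linear maps. It implies $\|Qe_R(g)\|\le\delta\sum_i\|Qg_i\|$ for every matrix $Q$.

**Example 1 (Prescribed probabilities).** Let $2n$ divide $N$, and let $N_1=jN/(2n)$ with $j<2n$ odd. Put $g_i=\mathbb I\{i\le N_1\}-N_1/N$. For any design of size $n$ with $\pi_i=n/N$, the error is an odd multiple of $N/(2n)$, while $\sum_i|g_i|\le N/2$. The relative error is therefore always at least $1/n$.

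### 2.3 The asymptotic covariance

Write $g_i^*=g_i(\theta^*)$ and $\Gamma_R=N^{-2}\,\mathbb E[e_R(g^*)e_R(g^*)^\top]$. The limit covariance of HTGD, when the design used at $\theta^*$ is $R$, is the solution $\Sigma_R$ of
$$
(H-\eta I)\Sigma_R+\Sigma_R(H-\eta I)=\Gamma_R . \tag{2}
$$
This is Theorem 2 of the arXiv version of [6], with two misprints corrected: the sign of $\eta$, and a missing $-1$ in the off-diagonal coefficients of $\Gamma_R$. Equation (2) is derived again in the Appendix.

Let $Q=(H-\eta I)^{-1/2}$ and $\mu=N^{-1}\sum_i\|Qg_i^*\|$. Multiplying (2) by $Q^2$ and taking traces gives
$$
2\operatorname{Tr}\Sigma_R=N^{-2}\,\mathbb E\|Qe_R(g^*)\|^2. \tag{3}
$$
By Proposition 1 of [6], the best Poisson scheme of expected size $n$ has probabilities $p_i^*=n\|Qg_i^*\|/(N\mu)$, provided these are at most $1$. It gives
$$
2\operatorname{Tr}\Sigma=\frac{\mu^2}{n}-\frac1{N^2}\sum_i\|Qg_i^*\|^2, \tag{4}
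$$
which is at least $\mu^2/(2n)$ when all $p_i^*\le1/2$.

Finally, $\Sigma_1$ denotes the solution of (2) with right-hand side $N^{-1}\sum_ig_i^*g_i^{*\top}$. It corresponds to one uniformly drawn observation per step.

## 3. Horvitz–Thompson gradient descent with balanced designs

Define the *defect* of a design $R$ at $\theta$ by
$$
d_R(\theta)=\max_{\epsilon\in\operatorname{supp}R}\ \max_{\|u\|\le1}\ \frac1N\Big\{\langle u,e_R(g(\theta))\rangle-\delta\sum_i|\langle u,g_i(\theta)\rangle|\Big\}.
$$
It is nonnegative, and it vanishes exactly when $R$ is $\delta$-balanced for $g(\theta)$.

> **Balanced HTGD**
>
> (Input.) The data, a $\delta$-catalogue $R^1,\dots,R^J$ and a starting point $\widehat\theta(1)$.
>
> (Iterations.) For $t=1,2,\dots$:
>
> 1. If $t=2^k$ for an integer $k\ge0$, select the first design of the catalogue whose defect at $\widehat\theta(t)$ is at most $1/(k+1)$. Otherwise keep the current design.
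> 2. Draw $\epsilon$ from the current design and, with $\pi_i$ its inclusion probabilities, set
> $$\widehat\theta(t+1)=\widehat\theta(t)-\frac{\gamma_t}{N}\sum_i\frac{\epsilon_i}{\pi_i}\,g_i(\widehat\theta(t)).$$

Step 1 always succeeds, because some design in the catalogue has zero defect.

**Remark 1 (Cost and scope).** With designs of size at most $n$, the first $t$ iterations use at most $nt+N(1+\log_2t)$ gradient evaluations. The cost of building and searching the catalogue is not controlled here. Methods that change the estimator, through control variates [16] or sample-dependent weights [7], are outside the framework of [6] and of this article.

## 4. Main results

### 4.1 Balanced schemes

For $\delta\in(0,1/2]$, put $\Lambda=\log(2q/\delta)$, $\Lambda_N=\Lambda+\log N$ and
$$
n_0=\min\Big\{q^2\Lambda,\quad q^2+q\Lambda\log(2q\Lambda)\log(2q),\quad q\Lambda_N\log(2q\Lambda_N)\log(2N)\Big\}. \tag{5}
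$$
The first two terms do not depend on $N$.

**Theorem 1 (Exponential balance).** *There is an absolute constant $C$ such that, for all $q,N\ge1$ and $\delta\in(0,1/2]$, every family $g\in(\mathbb R^q)^N$ has a $\delta$-balanced design of size at most $Cn_0$. Moreover, there is a $\delta$-catalogue of designs of size at most $Cn_0$, each supported on at most $N+1$ samples.*

### 4.2 Limit theorem

Let $\mathcal E=\{\widehat\theta(t)\to\theta^*\}$. As in [6], the limit law is conditional on this event. By the Robbins–Siegmund lemma, it has probability one when, for instance, $\widehat L_N$ is strongly convex and the $g_i$ are Lipschitz.

**Theorem 2 (A conditional CLT with exponentially small covariance).** *Run balanced HTGD with the catalogue of Theorem 1. Suppose that Assumptions 1 and 2 hold and that $\mathbb P(\mathcal E)>0$. Let $R^*$ be the first design of the catalogue that is $\delta$-balanced for $g^*$. Then, conditionally on $\mathcal E$,*
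$$
\gamma_t^{-1/2}\big(\widehat\theta(t)-\theta^*\big)\Rightarrow\mathcal N(0,\Sigma_{R^*}),
$$
*and*
$$
\Sigma_{R^*}\preceq\delta^2\,\Sigma_1,\qquad 2\operatorname{Tr}\Sigma_{R^*}\le\delta^2\mu^2 .
$$

By (4), a Poisson scheme on a large population needs about $\delta^{-2}$ observations per step to reach this trace. In fixed dimension, Theorem 2 needs $O(\log(1/\delta))$.

A second-order Taylor expansion also shows that $\gamma_t^{-1}(\widehat L_N(\widehat\theta(t))-\widehat L_N(\theta^*))$ converges in law, given $\mathcal E$, to a Gaussian quadratic form with mean at most $\frac12\delta^2\operatorname{Tr}(H\Sigma_1)$.

### 4.3 Asymptotic covariance optimization over all designs

The next result shows that no design can give a faster than exponential decay on all datasets.

**Theorem 3 (Lower bound).** *Let $q\ge2$, $N>n\ge1$ and $\psi(z,\theta)=\|\theta-z\|^2/2$. There are data $Z_1,\dots,Z_N\in\mathbb R^q$, with $\mu>0$, such that every design $R$ of size at most $n$ satisfies*
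$$
2\operatorname{Tr}\Sigma_R\ \ge\ \frac{2^{-12(n+1)/(q-1)}}{4\cdot10^{6}\,q\,n^{17}}\ \mu^2 .
$$

Define $\mathcal V(n,q)=\sup\inf_R 2\operatorname{Tr}\Sigma_R/\mu^2$. The infimum is over designs of size at most $n$. The supremum is over all $N$ and all problems in dimension $q$ that satisfy Assumptions 1 and 2 and have $\mu>0$.

**Corollary 1 (Minimax rate).** *For $q\ge2$ and $n\ge Cq^2\log(2q)$,*
$$
\frac{c\,n}{q\min\{q,\ \log(2q)\log n\}}\ \le\ \log\frac1{\mathcal V(n,q)}\ \le\ \frac{Cn}{q}.
$$

**Remark 2 (On the hypotheses).** For $q=1$ the variance can be made zero. It suffices to stratify by the sign of $g_i^*$ and draw one unit per stratum, with probability proportional to $|g_i^*|$ in the two nonzero strata. It is also essential to bound the sample size and not only its mean. The design that takes everything with probability $n/N$, and nothing otherwise, has $\Gamma_R=0$ because $\sum_ig_i^*=0$.

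## 5. Conclusion

Choosing the inclusion probabilities together with the dependence structure turns the polynomial variance reduction of survey schemes into an exponential one, for every dataset. For fixed $q\ge2$, the minimax asymptotic variance of HTGD is $e^{-\Theta(n)}$. Two questions remain open: whether the logarithmic factors in Corollary 1 can be removed, and how much of the gain is achievable in polynomial time.

## Appendix – Technical proofs

### Proof of Theorem 1

We use two constructions, proved below. In both, $\rho\in(0,1/4]$.

**Proposition 1.** *Let $g_1,\dots,g_N\in\mathbb R^q$ be nonzero, with $\sum_i\|g_i\|\le1$. There are a set $W\subset\{1,\dots,N\}$ with $N-|W|\le Cq^2\log(q/\rho)$ and a design on $W$, of size at most $C(q^2+q\log(q/\rho))$, whose error has norm at most $\rho$ almost surely.*

**Proposition 2.** *Let $g_1,\dots,g_m\in\mathbb R^q$ satisfy $\sum_i\|g_i\|\le1$, and let $k\ge\max\{2,q\log(6m/\rho)\}$ be an integer. There is a design of size at most $Ck\log k\,(1+\log_+(m/k))$ whose error has norm at most $\rho$ almost surely.*

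When designs on disjoint subpopulations are combined independently, their sizes and their errors add. From the units with $g_i=0$, if there are any, we draw one uniformly. Since (5) increases with $q$, we may thus assume that the $g_i$ are nonzero and span $\mathbb R^q$.

Consider the norm $\|u\|_g=\sum_i|\langle u,g_i\rangle|$. By Auerbach's lemma, there is a basis $b_1,\dots,b_q$ with $\|b_k\|_g=1$ and $\|\sum_kt_kb_k\|_g\ge\max_k|t_k|$. After replacing $g_i$ by $(\langle b_k,g_i\rangle/q)_{k\le q}$, we have
$$
\sum_i\|g_i\|\le1,\qquad \sum_i|\langle u,g_i\rangle|\ge q^{-3/2}\|u\| .
$$
It therefore suffices to achieve an error of norm at most $2\rho$, where $\rho=\delta/(2q^{3/2})$. The three terms of (5) are obtained as follows.

- Apply Proposition 1, and include the $m\le Cq^2\Lambda$ units outside $W$ with probability one.
- Apply Proposition 1, and apply Proposition 2 to those $m$ units with $k=\lceil C'q\Lambda\rceil$. For a large enough absolute constant $C'$, this $k$ is admissible and $m/k\le q$.
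- Apply Proposition 2 to the whole population with $k=\lceil C'q\Lambda_N\rceil$.

It remains to build the catalogue. Condition (1) says that $|\sum_i(\epsilon_i/\pi_i-1)a_i|\le\delta\|a\|_1$ for all $a$ in the subspace $\{(\langle u,g_i\rangle)_i:u\in\mathbb R^q\}$ of $\mathbb R^N$. For each subspace of dimension $\min(q,N)$, choose a design satisfying this inequality with $\delta/2$. The same design satisfies it with $\delta$ on a neighbourhood of that subspace in the Grassmannian. By compactness, finitely many designs suffice. By Carathéodory's theorem, each support can be reduced to at most $N+1$ of its samples without changing the $\pi_i$. ∎

### Proof of Proposition 1

Let $\kappa$ be a large absolute constant and let $\tau\in(0,1]$. Both are fixed at the end. Put
$$
K=\kappa q,\qquad s=\kappa\big(q+\log(1/\tau)\big),
$$
so that $K\le s$ and $1/\tau\le e^{s/\kappa}$. In this proof, $o(1)$ denotes a quantity tending to $0$ as $\kappa\to\infty$, uniformly in all other parameters.

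**Step 1: removing dominant units.** For a set $W$ of units, let $G_W=\tau^2I+\sum_{i\in W}g_ig_i^\top$. Choose $W$ to minimize $\log\det G_W-|W|/K$. Comparing $W$ with the whole population, and with its own subsets, gives
$$
N-|W|\le Kq\log(1+\tau^{-2}),\qquad \det G_W\le e^{|D|/K}\det G_{W\setminus D}\quad(D\subset W). \tag{6}
$$
We may assume $W\ne\emptyset$. From now on, all units belong to $W$.

**Step 2: preliminary weights.** Let $h(t)=t$ on $[0,1]$ and $h(t)=1+\log t$ for $t>1$. The function
$$
A\mapsto\sum_ih(\|Ag_i\|)+\frac{\tau^2}2\operatorname{Tr}(AA^\top)-s\log|\det A|
$$
is $\mathcal C^1$ on invertible matrices. It tends to $+\infty$ when a singular value tends to $0$ or $\infty$, so it has a minimizer $A$. Set
$$
p_i=\min(1,\|Ag_i\|),\qquad u_i=\frac{Ag_i}{\|Ag_i\|},\qquad v_i=\frac{Ag_i}{p_i},\qquad T=\tau^2AA^\top .
$$
Differentiating along $(I+tX)A$, for arbitrary $X$, gives
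$$
T+\sum_ip_iu_iu_i^\top=sI. \tag{7}
$$
Define also
$$
M=T+\sum_ip_iv_iv_i^\top,\qquad F(\xi)=\xi^\top T\xi+\sum_ip_i\min(\langle v_i,\xi\rangle^2,1).
$$
We claim that:

- (a) $\sum_ip_i\le qs$ and $T\succeq\tau^2I$;
- (b) $v_i^\top M^{-1}v_i\le1/K$ for all $i$;
- (c) $\det M\le s^qe^{s/\kappa}$;
- (d) $F(\xi)\ge s$ if $\|\xi\|\ge1$, and $F(\xi)\ge\frac K2\log(1+\xi^\top M\xi/K)$ if $\|\xi\|\le1$.

The trace of (7) gives the first part of (a). For a unit vector $z$, (7) also gives
$$
s\le\tau^2\|A^\top z\|^2+\sum_i|\langle Ag_i,z\rangle|\le\|A^\top z\|^2+\|A^\top z\|.
$$
Since $s\ge2$, we get $\|A^\top z\|\ge1$, which completes (a).

Call $i$ *heavy* if $\|Ag_i\|>1$. Heavy units have $p_i=1$ and $v_i=Ag_i$, and the others have $v_i=u_i$. For a set $D$ of heavy units, let $M_D=M-\sum_{i\in D}v_iv_i^\top$. Then $M_D\succeq AG_{W\setminus D}A^\top$. For $Y\succeq0$, the ratio $\det(X+Y)/\det X=\det(I+Y^{1/2}X^{-1}Y^{1/2})$ is nonincreasing in $X\succ0$. Hence (6) yields
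$$
\det M\le e^{|D|/K}\det M_D,\qquad M\preceq e^{|D|/K}M_D. \tag{8}
$$
The second inequality follows from the first because all eigenvalues of $M_D^{-1}M$ are at least $1$.

Taking $D=\{i\}$ gives $v_iv_i^\top\preceq M/K$, which is (b) for heavy units. For the other units, (b) follows from $M\succeq sI$. If $D$ is the set of all heavy units, then $|D|\le qs$ and $M_D\preceq sI$, which gives (c).

By (7), $F\ge s$ on the unit sphere, and $F$ is nondecreasing along rays. If $\|\xi\|\le1$, the set $D=\{i:|\langle v_i,\xi\rangle|>1\}$ consists of heavy units, and $F(\xi)=|D|+\xi^\top M_D\xi$. By (8),
$$
\xi^\top M\xi/K\le (F/K)\,e^{F/K}\le e^{2F/K}-1 .
$$
This proves (d).

**Step 3: perturbing the weights.** For $w\in[2,4]^W$, let
$$
\Phi_w(\xi)=\exp\Big(-\frac12\xi^\top T\xi-\frac1{32}\sum_ip_i\big(1-\cos(w_i\langle v_i,\xi\rangle)\big)\Big).
$$
Let $\Omega=\{\xi:\xi^\top M\xi>\sqrt\kappa\,q\}$. We show that some $w$ satisfies
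$$
\sqrt{\det M}\int_\Omega\Phi_w(\xi)\,d\xi=o(1). \tag{9}
$$

Take the $w_i$ independent and uniform on $[2,4]$. The function $\mathbb E[1-\cos(w_it)]/\min(t^2,1)$ is continuous and positive on $(0,\infty)$, with positive limits at both ends. It is therefore bounded below by a positive constant. Since $e^{-x}\le1-x/2$ on $[0,1]$, we obtain $\mathbb E\Phi_w\le e^{-4aF}$ for an absolute constant $a>0$. It is thus enough to prove (9) with $e^{-4aF}$ in place of $\Phi_w$.

On $\Omega\cap\{\|\xi\|\le1\}$, use (d) and the substitution $z=M^{1/2}\xi$. The contribution of this region is at most
$$
(1+\kappa^{-1/2})^{-aK}\int_{\mathbb R^q}\Big(1+\frac{\|z\|^2}K\Big)^{-aK}dz\ \le\ e^{-a\sqrt\kappa\,q/2}\Big(\frac{2\pi}a\Big)^{q/2}=o(1).
$$
Here the integral equals $(\pi K)^{q/2}\Gamma(aK-q/2)/\Gamma(aK)$. By log-convexity, the Gamma ratio is at most $(aK-q/2-1)^{-q/2}\le(aK/2)^{-q/2}$.

For $\|\xi\|>1$ we use the geometric Brascamp–Lieb inequality [2]. It states that if unit vectors $z_j$ and weights $c_j>0$ satisfy $\sum_jc_jz_jz_j^\top=I$, then for every integrable $f\ge0$,
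$$
\int_{\mathbb R^q}\prod_jf(\langle z_j,\xi\rangle)^{c_j}\,d\xi\le\Big(\int_{\mathbb R}f\Big)^q .
$$
Dividing (7) by $s$ and diagonalizing $T$ gives such a family, made of the $u_i$ and the eigenvectors of $T$. For this family, $F(\xi)\ge s\sum_jc_j\min(\langle z_j,\xi\rangle^2,1)$. By (a), we also have $F(\xi)\ge\tau^2\sum_jc_j\langle z_j,\xi\rangle^2$. The choice $f(t)=\exp(-as\min(t^2,1)-a\tau^2t^2)$ then gives, for large $\kappa$,
$$
\int e^{-2aF}\le\Big(\sqrt{\pi/a}\,\big(s^{-1/2}+e^{-as}/\tau\big)\Big)^q\le\Big(\frac{4\pi}{as}\Big)^{q/2}.
$$
By (c) and (d), the region $\|\xi\|>1$ contributes at most $e^{s/(2\kappa)-2as}(4\pi/a)^{q/2}$. This is $o(1)$ because $q\le s/\kappa$, so (9) holds.

Fix such a $w$. The inclusion probabilities of our design will be
$$
\pi_i=p_i/w_i .
$$
We write $y_i=Ag_i/\pi_i=w_iv_i$.

**Step 4: a local limit theorem.** Let $x_j\in[\pi_j/2,3\pi_j/2]$ for all $j$. Let the $\epsilon_j$ be independent Bernoulli$(x_j)$ variables, and let $U$ be an independent standard Gaussian vector. Fix $i$, and denote by $f_i$ and $V$ the density and the covariance matrix of
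$$
X=\sum_{j\ne i}(\epsilon_j-x_j)y_j+T^{1/2}U .
$$
We show that $V\preceq6M$ and
$$
f_i(ty_i)=(1+o(1))\,(2\pi)^{-q/2}(\det V)^{-1/2}\qquad(|t|\le1). \tag{10}
$$

Put $\sigma_j^2=x_j(1-x_j)$. Then $\sigma_j^2\ge p_j/32$ and $p_j/8\le\sigma_j^2w_j^2\le6p_j$. With (b), this gives $M/16\preceq V\preceq6M$. The vectors $b_j=V^{-1/2}y_j$ therefore satisfy
$$
\|b_j\|^2\le\lambda:=256/K\quad\text{for all }j,\qquad\sum_{j\ne i}\sigma_j^2b_jb_j^\top\preceq I .
$$
Let $\varphi$ be the characteristic function of $V^{-1/2}X$. Since $\|tb_i\|=o(1)$, Fourier inversion reduces (10) to
$$
(2\pi)^{-q/2}\int\big|\varphi(z)-e^{-\|z\|^2/2}\big|\,dz=o(1). \tag{11}
$$

Let $B=\{z:\|z\|^2\le6\sqrt\kappa\,q\}$. The inequality $|1-x_j+x_je^{\mathrm it}|\le e^{-\sigma_j^2(1-\cos t)}$ gives $|\varphi(V^{1/2}\xi)|\le2\Phi_w(\xi)$, where the factor $2$ accounts for the missing unit $i$. If $V^{1/2}\xi\notin B$, then $\xi\in\Omega$. As $\det V\le6^q\det M$ and $6<2\pi$, (9) shows that $(2\pi)^{-q/2}\int_{B^c}|\varphi|=o(1)$. Markov's inequality gives $\mathbb P(U\notin B)=o(1)$. So $B^c$ contributes $o(1)$ to (11).

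On $B$, we have $|\langle b_j,z\rangle|\le1/2$ for large $\kappa$. The second derivative of $t\mapsto\log(1-x_j+x_je^{\mathrm it})$ is $-\sigma_j^2e^{\mathrm it}(1-x_j+x_je^{\mathrm it})^{-2}$, so its fourth derivative is $O(\sigma_j^2)$ for $|t|\le1/2$. Hence, on $B$,
$$
\varphi(z)=\exp\big(-\|z\|^2/2-\mathrm iP(z)/6+O(J(z))\big),
$$
where
$$
P(z)=\sum_{j\ne i}\sigma_j^2(1-2x_j)\langle b_j,z\rangle^3,\qquad J(z)=\sum_{j\ne i}\sigma_j^2\langle b_j,z\rangle^4 .
$$
The contribution of $B$ to (11) is thus at most
$$
\mathbb E|P(U)|+\mathbb E\big[(e^{CJ(U)}-1)\,\mathbb I\{U\in B\}\big].
$$

We have $\mathbb EJ(U)\le3\lambda q=768/\kappa$. Moreover $\mathbb EP(U)=0$, and $\|\nabla P\|^2\le9J$ because $\sum_{j\ne i}\sigma_j^2b_jb_j^\top\preceq I$. The Gaussian Poincaré inequality gives $\mathbb EP(U)^2\le27\lambda q=o(1)$.

For the second term, $J^{1/4}$ is a seminorm bounded by $\lambda^{1/4}\|\cdot\|$. Let
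$$
Y=\lambda^{-1/4}\big(J(U)^{1/4}-(3\lambda q)^{1/4}\big)_+ .
$$
Then $Y\le\|U\|$, and Gaussian concentration gives $\mathbb P(Y>y)\le e^{-y^2/2}$. On $\{U\in B\}$,
$$
J(U)\le24\lambda q+8\lambda Y^4\le24\lambda q+48\sqrt\kappa\,\lambda q\,Y^2=o(1)(1+Y^2).
$$
The second term is therefore $o(1)$ as well. This proves (11), and hence (10).

**Step 5: conditioning on balance.** Keep $x$ as in Step 4 and put $r=\tau\sqrt{2qs}$. Let $\mathcal G_x$ be the set of $\epsilon\in\{0,1\}^W$ such that
$$
\sum_j\epsilon_j\le1+3qs,\qquad\Big\|\sum_j(\epsilon_j-x_j)g_j/\pi_j\Big\|\le r .
$$
Let $\omega(\epsilon)$ be the $\mathcal N(0,T)$ density evaluated at $\sum_j(\epsilon_j-x_j)y_j$. For $b\in\{0,1\}$,
$$
\mathbb E[\omega\mid\epsilon_i=b]=f_i\big((x_i-b)y_i\big).
$$

By (a), $\omega\le(2\pi)^{-q/2}\tau^{-q}$. Since $T=\tau^2AA^\top$, this bound improves by a factor $e^{-qs}$ when the second condition defining $\mathcal G_x$ fails. Since $\sum_jx_j\le3qs/4$, the first condition fails with conditional probability at most $\exp(\frac34(e-1)qs-3qs)\le e^{-qs}$. Thus
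$$
\mathbb E[\omega\,\mathbb I_{\mathcal G_x^c}\mid\epsilon_i=b]\le2(2\pi)^{-q/2}\tau^{-q}e^{-qs}.
$$
By (c), the ratio of this bound to $(2\pi)^{-q/2}(\det V)^{-1/2}$ is at most $2(\sqrt{6s}\,e^{-s+2s/\kappa})^q=o(1)$. By (10), the two numbers $m_b=\mathbb E[\omega\,\mathbb I_{\mathcal G_x}\mid\epsilon_i=b]$ are therefore positive, and $m_1/m_0=1+o(1)$.

Reweight the law of $\epsilon$ by $\omega\,\mathbb I_{\mathcal G_x}$ and normalize. The mean $x'$ of the new law has coordinates
$$
x_i'=\frac{x_im_1}{x_im_1+(1-x_i)m_0}=(1+o(1))\,x_i .
$$
We now fix $\kappa$ large enough that, for every $x$ as in Step 4,
$$
x'\in\operatorname{conv}\mathcal G_x,\qquad|x_i'-x_i|\le\pi_i/4\quad\text{for all }i. \tag{12}
$$

**Step 6: exact inclusion probabilities.** Write $\boldsymbol\pi=(\pi_i)_{i\in W}$, and define
$$
\mathcal X=\Big\{d\in\mathbb R^W:\ |d_i|\le\pi_i/2\ \text{ for all }i,\ \ \Big\|\sum_id_ig_i/\pi_i\Big\|\le2r\Big\},
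$$
$$
\mathcal S=\Big\{\epsilon\in\{0,1\}^W:\ \sum_i\epsilon_i\le1+3qs,\ \ \Big\|\sum_i(\epsilon_i/\pi_i-1)g_i\Big\|\le3r\Big\}.
$$
For $d\in\mathcal X$ and $x=\boldsymbol\pi+d$, we have $\mathcal G_x\subset\mathcal S$. Then (12) gives $x'\in\operatorname{conv}\mathcal S$ and $x-x'\in\frac12\mathcal X$.

Suppose that $\boldsymbol\pi\notin\operatorname{conv}\mathcal S$. Then some vector $\nu$ satisfies $\langle\nu,\epsilon-\boldsymbol\pi\rangle<0$ for all $\epsilon\in\mathcal S$. Let $d$ maximize $\langle\nu,\cdot\rangle$ on $\mathcal X$, with maximum $m\ge0$. For $x=\boldsymbol\pi+d$,
$$
\langle\nu,x'-\boldsymbol\pi\rangle=m-\langle\nu,x-x'\rangle\ge m/2\ge0,
$$
which is a contradiction. Hence some law on $\mathcal S$ has inclusion probabilities exactly $\boldsymbol\pi$.

Finally, take $\tau=\rho^2/(36\kappa q^2)$. Since $s\le2\kappa q/\tau$, we get $3r\le6q\sqrt{\kappa\tau}=\rho$. As $\log(1/\tau)\le C\log(q/\rho)$, the size $1+3qs$ and the bound on $N-|W|$ in (6) are as claimed. ∎

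### Proof of Proposition 2

A sunflower is a family of sets whose pairwise intersections all equal one set, called the core. We use Theorem 1 of [4], which refines [1]: there is an absolute constant $C_*\ge4$ such that, for all integers $r,k\ge2$, every family of at least $(C_*r\log k)^k$ distinct $k$-element sets contains a sunflower of $r$ sets.

Let $\beta=\rho/(2m)$ and $b=eC_*k\log k$. All subset sums of the $g_i$ lie in the unit ball. This ball can be covered by at most $(3/\beta)^q\le e^k$ balls of radius $\beta$.

Suppose that $m'\ge2b$ units remain, and put $r=\lfloor m'/b\rfloor\ge\max\{2,m'/(2b)\}$. At least
$$
e^{-k}\binom{m'}k\ge\Big(\frac{m'}{ek}\Big)^k\ge(C_*r\log k)^k
$$
of their $k$-subsets have sums in the same small ball. Take a sunflower of $r$ of these sets and delete its core from each. This leaves $r$ disjoint sets of a common size $j\ge1$, whose sums differ pairwise by at most $2\beta$.

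Make the union of these sets a stratum, and sample it by choosing one of the $r$ sets uniformly. Its units have inclusion probability $1/r$, so its error has norm at most $2\beta r$. Remove the stratum and repeat. When fewer than $2b$ units remain, include them all with probability one.

The total error has norm at most $2\beta m=\rho$. A stratum formed when $m'$ units remain contributes $1/r\le2b/m'$ to the sample size for each of its units. The total size is therefore at most
$$
\sum_{i=1}^m\min(1,2b/i)\le2b\big(1+\log_+(m/(2b))\big).\qquad∎
$$

### Proof of Theorem 2

We follow the usual linearization argument (compare [21]). We give the details because the design is adaptive and $\Gamma_{R^*}$ may be singular. Implied constants in this proof may depend on the problem and on the catalogue.

For $\beta>0$, we have $(\gamma_t/\gamma_{t+1})^\beta=1+2\beta\eta\gamma_t+o(\gamma_t)$. This gives Chung's lemma [5] in the following form. If $x_t,c_t\ge0$, $b>2\beta\eta$ and $x_{t+1}\le(1-b\gamma_t)x_t+c_t\gamma_t^{1+\beta}$ for large $t$, then
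$$
\limsup_t x_t/\gamma_t^\beta\le\limsup_t c_t/(b-2\beta\eta). \tag{13}
$$

**Localization.** Let $\Delta_t=\widehat\theta(t)-\theta^*$ and fix $l'\in(\eta,l)$. Choose a closed ball around $\theta^*$ on which the $g_i$ are Lipschitz and $\langle\theta-\theta^*,\nabla\widehat L_N(\theta)\rangle\ge l'\|\theta-\theta^*\|^2$. Since the catalogue is finite, the gradient estimates are uniformly bounded on this ball.

Let $A_{m,t}$ be the event that the iterates lie in the ball from time $m$ to time $t$, and let $A_m=\bigcap_{t\ge m}A_{m,t}$. The events $A_m$ increase and their union contains $\mathcal E$. Fix $m$ with $\gamma_m\|H\|\le1$. By unbiasedness, $x_t=\mathbb E[\|\Delta_t\|^2\mathbb I_{A_{m,t}}]$ satisfies $x_{t+1}\le(1-2l'\gamma_t)x_t+O(\gamma_t^2)$. By (13),
$$
\mathbb E\big[\|\Delta_t\|^2\,\mathbb I_{A_{m,t}}\big]=O(\gamma_t). \tag{14}
$$

**The design stabilizes.** By (14), $\sum_kk^2\|\Delta_{2^k}\|^2<\infty$ almost surely on $A_m$. The defects are Lipschitz near $\theta^*$. Hence $d_{R^*}(\widehat\theta(2^k))=o(1/k)$, while the defect of each earlier design in the list has a positive limit. Almost surely on $\mathcal E$, the current design is therefore $R^*$ from some time on.

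**Linearization.** Construct the algorithm from one i.i.d. sequence of samples for each design of the catalogue. Let $\zeta_t$ be the error of the gradient estimate at time $t$. Let $\zeta_t^*=N^{-1}e_{R^*}(g^*)$, computed from the $t$-th sample of the sequence attached to $R^*$. The $\zeta_t^*$ are i.i.d., bounded and centred, with covariance $\Gamma_{R^*}$. Define
$$
D_m=0,\qquad D_{t+1}=(I-\gamma_tH)D_t-\gamma_t\zeta_t^* .
$$
Let $I_t$ be the indicator that $A_{m,t}$ holds and that the design at time $t$ is $R^*$. The difference $\Delta_t-D_t$ follows the same linear recursion, started at $\Delta_m$, with $\zeta_t^*$ replaced by
$$
(\zeta_t-\zeta_t^*)I_t+(\zeta_t-\zeta_t^*)(1-I_t)+\big(\nabla\widehat L_N(\widehat\theta(t))-H\Delta_t\big).
$$
We treat these three inputs separately, using $\|I-\gamma_tH\|\le1-l\gamma_t$ and (13).

- The first is a martingale difference with second moment $O(\gamma_t)$, by (14). Its contribution has second moment $o(\gamma_t)$.
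- The second vanishes for large $t$ on $\mathcal E\cap A_m$. On that event, its contribution and that of $\Delta_m$ are almost surely $o(\sqrt{\gamma_t})$.
- The third is $o(\|\Delta_t\|)$ as $\Delta_t\to0$. By (14), Cauchy–Schwarz and dominated convergence, its first absolute moment on $\mathcal E\cap A_m$ is $o(\sqrt{\gamma_t})$. The same then holds for its contribution.

Changing $m$ changes $D_t$ by $o(\sqrt{\gamma_t})$. Hence $(\Delta_t-D_t)/\sqrt{\gamma_t}\to0$ in probability on $\mathcal E$.

**The Gaussian limit.** Work in an eigenbasis of $H$, with eigenvalues $l_j$. The covariance $S_t$ of $D_t/\sqrt{\gamma_t}$ satisfies
$$
S_{t+1}^{jk}=\big(1-(l_j+l_k-2\eta+o(1))\gamma_t\big)S_t^{jk}+(1+o(1))\,\gamma_t\,\Gamma_{R^*}^{jk},
$$
so $S_t$ converges to the solution of (2). The vector $D_t$ is a sum of independent terms. By (13) with $\beta=3/2$ and $b=3l'$, their third absolute moments sum to $o(\gamma_t^{3/2})$. Lyapunov's theorem gives $D_t/\sqrt{\gamma_t}\Rightarrow\mathcal N(0,\Sigma_{R^*})$.

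The process $D_t$ is independent of the draws made before time $m$, and $m$ can be taken arbitrarily large. The convergence therefore holds conditionally on any event of positive probability determined by finitely many draws. Approximating $\mathcal E$ by such events proves the conditional CLT.

**The covariance bounds.** By (1) and Cauchy–Schwarz, $\Gamma_{R^*}\preceq\delta^2N^{-1}\sum_ig_i^*g_i^{*\top}$. The solution $\int_0^\infty e^{-t(H-\eta I)}\,\Gamma\,e^{-t(H-\eta I)}dt$ of (2) is monotone in $\Gamma$, so $\Sigma_{R^*}\preceq\delta^2\Sigma_1$. The trace bound follows from (1) and (3). ∎

### Proof of Theorem 3

There is a continuum of possible inclusion probabilities, which prevents a direct union bound. We use one coordinate of the gradients to force them close to a finite set.

**The data.** Call $\mathcal F\subset\{0,1\}^n$ *admissible* if it is affinely independent, has at least two elements, and has a point with all coordinates positive in its convex hull. For such a family, let $x^{\mathcal F}\in(0,1]^n$ be the maximizer of $\sum_i\log x_i$ on $\operatorname{conv}\mathcal F$. Put $\beta=4^{-(n+1)/(q-1)}$.

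We claim that there are $a_1,\dots,a_n\in[-1,1]^{q-1}$ such that every admissible $\mathcal F$ contains two elements $\epsilon,\epsilon'$ with
$$
\Big\|\sum_i(\epsilon_i-\epsilon_i')\,a_i/x_i^{\mathcal F}\Big\|_\infty>\beta. \tag{15}
$$
Draw the $a_i$ independently and uniformly. For $\mathcal F=\{\epsilon^0,\dots,\epsilon^r\}$, the integer matrix with rows $\epsilon^j-\epsilon^0$ has an $r\times r$ minor of modulus at least $1$. Dividing its columns by the $x_i^{\mathcal F}\le1$ preserves this property. Conditioning on the variables outside this minor shows that (15) fails for $\mathcal F$ with probability at most $\beta^{r(q-1)}$. There are at most $2^{n(r+1)}\le4^{nr}$ such families, and $\sum_{r\ge1}4^{nr}\beta^{r(q-1)}=1/3<1$. This proves the claim.

Index the units by $0,\dots,N-1$. Set $g_i=(1,a_i)$ for $1\le i\le n$, $g_0=-\sum_{i=1}^ng_i$, and $g_i=0$ for $i>n$. With $Z_i=-g_i$, we have $\theta^*=0$, $H=I$, $g_i^*=g_i$ and $\sum_i\|g_i\|\le2n\sqrt q$.

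Let $t=\beta^2/(100n^5)$. By (3), it suffices to show that $V:=\mathbb E\|e_R(g)\|^2>t^3$ for every design of size at most $n$. Suppose instead that $V\le t^3$.

**Conditioning on unit $0$.** For $1\le i\le n$, put $x_i=\pi_i/\pi_0$. The first coordinate of $e_R(g)$ is
$$
Y=\sum_{i=1}^n\frac{\epsilon_i}{\pi_i}-\frac{n\epsilon_0}{\pi_0}.
$$
If $x_i\le1/(2n)$, then $Y\ge1/(2\pi_i)$ on $\{\epsilon_i=1\}$, which forces $V\ge1/4$. Hence $x_i>1/(2n)$ for all $i$.

On $\{\epsilon_i=1,\epsilon_0=0\}$ we have $Y\ge1/\pi_i$, so this event has probability at most $V\pi_i^2$. Thus $x_i':=\mathbb P(\epsilon_i=1\mid\epsilon_0=1)$ lies in $[(1-V)x_i,\,x_i]$.

On $\{\epsilon_0=1\}$, the error equals $E(\epsilon)/\pi_0$, where $E(\epsilon)=\sum_{i=1}^n(\epsilon_i/x_i-1)g_i$. The conditional law of $(\epsilon_1,\dots,\epsilon_n)$ therefore has mean $x'$ and satisfies $\mathbb E\|E\|^2\le V$. By the size constraint, it gives no mass to $\mathbf 1=(1,\dots,1)$.

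The laws on $\{0,1\}^n\setminus\{\mathbf 1\}$ with mean $x'$ form a polytope. Replace the conditional law by a vertex of this polytope that minimizes $\mathbb E\|E\|^2$. Its support is affinely independent.

Let $\mathcal F$ be the set of support points with $\|E\|\le t$. By Markov's inequality, $\mathcal F$ has probability at least $1-t$. Hence $\tilde x=\mathbb E[\epsilon\mid\epsilon\in\mathcal F]$ satisfies
$$
|\tilde x_i/x_i-1|\le t/x_i+V\le3nt .
$$
In particular, all coordinates of $\tilde x$ are positive. Since $\mathbf 1\notin\mathcal F$, the family $\mathcal F$ has at least two elements, and so it is admissible.

**The weights are nearly determined by $\mathcal F$.** Let $z_i=x_i/x_i^{\mathcal F}$. Optimality of $x^{\mathcal F}$ gives $\sum_i\tilde x_i/x_i^{\mathcal F}\le n$, so $\sum_iz_i\le n+6n^2t$. The first coordinate of $E$ is affine and at most $t$ on $\mathcal F$. Evaluating it at $x^{\mathcal F}$ gives $\sum_i1/z_i\le n+t$. Adding the two inequalities,
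$$
\sum_i\frac{(z_i-1)^2}{z_i}\le7n^2t .
$$
It follows that $z_i\le2$ for all $i$, and then that $\sum_i(z_i-1)^2\le14n^2t$. For any $\epsilon,\epsilon'\in\mathcal F$, we conclude that
$$
\Big\|\sum_i(\epsilon_i-\epsilon_i')\frac{a_i}{x_i^{\mathcal F}}\Big\|_\infty\le2t+\sum_i\frac{|z_i-1|}{x_i}\le2t+2\sqrt{14}\,n^{5/2}\sqrt t<10\,n^{5/2}\sqrt t=\beta .
$$
This contradicts (15). ∎

### Proof of Corollary 1

Let $\Lambda=cn/(q\min\{q,\log(2q)\log n\})$ and $\delta=2qe^{-\Lambda}$. Choose $c$ small, and then choose $C$ large in the condition $n\ge Cq^2\log(2q)$. Then $\Lambda\ge2\log(2q)$, so $\delta\le1/2$, and one of the first two terms of (5) shows that Theorem 1 provides $\delta$-balanced designs of size at most $n$. By (1) and (3), $\mathcal V(n,q)\le\delta^2\le e^{-\Lambda}$.

Conversely, Theorem 3 gives $\log(1/\mathcal V(n,q))\le Cn/q+C\log(qn)$. The last term is $O(n/q)$, because $\log n\le\log q+n/q$ and $\log q\le n/q$. ∎

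## References

[1] R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for the sunflower lemma. *Ann. of Math.* 194 (2021).

[2] K. Ball. Volumes of sections of cubes and related problems. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1376 (1989).

[3] R. Bardenet, S. Ghosh and M. Lin. Determinantal point processes based on orthogonal polynomials for sampling minibatches in SGD. *NeurIPS* (2021).

[4] T. Bell, S. Chueluecha and L. Warnke. Note on sunflowers. *Discrete Math.* 344 (2021).

[5] K. L. Chung. On a stochastic approximation method. *Ann. Math. Statist.* 25 (1954).

[6] S. Clémençon, P. Bertail, E. Chautru and G. Papa. Survey schemes for stochastic gradient descent with applications to $M$-estimation. arXiv:1501.02218. Revised version in *ESAIM Probab. Stat.* 23 (2019), 310–337.

[7] F. Cosentino, H. Oberhauser and A. Abate. Carathéodory sampling for stochastic gradient descent. Preprint (2020).

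[8] J.-C. Deville and Y. Tillé. Efficient balanced sampling: the cube method. *Biometrika* 91 (2004).

[9] P. Erdős and A. Sárközy. Arithmetic progressions in subset sums. *Discrete Math.* 102 (1992).

[10] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65 (2002).

[11] W. A. Fuller. Some design properties of a rejective sampling procedure. *Biometrika* 96 (2009).

[12] J. Hájek. Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Ann. Math. Statist.* 35 (1964).

[13] C. Harshaw, F. Sävje, D. A. Spielman and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *J. Amer. Statist. Assoc.* 119 (2024).

[14] C. Hasler, E. Eustache and Y. Tillé. In search of the most balanced sampling design. arXiv:2607.26544 (2026).

[15] D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.* 47 (1952).

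[16] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS* (2013).

[17] N. Kallus. Optimal a priori balance in the design of controlled experiments. *J. R. Stat. Soc. Ser. B* 80 (2018).

[18] N. Karmarkar, R. M. Karp, G. S. Lueker and A. M. Odlyzko. Probabilistic analysis of optimum partitioning. *J. Appl. Probab.* 23 (1986).

[19] G. Kuperberg, S. Lovett and R. Peled. Probabilistic existence of regular combinatorial structures. *Geom. Funct. Anal.* 27 (2017).

[20] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.* 63 (1978).

[21] M. Pelletier. Weak convergence rates for stochastic approximation with application to multiple targets and simulated annealing. *Ann. Appl. Probab.* 8 (1998).

[22] H.-S. Tran, P. Gupta, R. Bardenet and S. Ghosh. State-of-art minibatches via novel DPP kernels: discretization, wavelets, and rough objectives. arXiv:2605.13127 (2026).

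[23] P. Turner, R. Meka and P. Rigollet. Balancing Gaussian vectors in high dimension. *COLT* (2020).
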